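\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Padded Venn--Abers regressors:\\
  conditional validity and optimal width for unbounded labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Petej and Vovk showed that the interval output by their inductive Venn--Abers regressor
  always contains a perfectly calibrated estimate of the Winsorized test label.
  We construct a regressor that has the same guarantee, for the same Winsorized label,
  and improves on theirs in two ways.
  First, with high probability its intervals also contain an estimate
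  that is perfectly calibrated conditionally on the calibration set.
  Second, its intervals are polynomially shorter in the worst case.
  With $k$ calibration examples and labels having a bounded $p$th moment,
  its expected width is $k^{-(p-1)/(2p-1)}$ up to logarithmic factors,
  whereas the original regressor can have width of order $k^{-(p-1)/(2p)}$.
  The new regressor does not need to know $p$,
  and its exponent is optimal among valid regressors
  whose intervals contain the isotonic estimate.
\end{abstract}

\section{Introduction}

We study the estimation of a real-valued label $Y$ from an object $X$,
assuming only that the examples $(X,Y)$ are IID.
An estimate $S$ is \emph{perfectly calibrated} for $Y$ if $\E(Y\mid S)=S$.
Venn--Abers methods achieve this property in an imprecise form:
they output an interval, and some random variable that always lies in the interval,
called a \emph{selector}, is perfectly calibrated.
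The selector may depend on the test label, but the interval may not.

\citet{PV26} extended these methods to unbounded labels.
Their inductive Venn--Abers regressor (IVAR) uses $k$ calibration examples
and a small integer $m$, such as $m=1$.
Their main theorem says that the IVAR has a selector
that is perfectly calibrated for a Winsorized label $Y'$,
which differs from $Y$ with probability at most $2m/(k+1)$.

That theorem leaves two things to be desired.
The calibration identity averages over the calibration set,
whereas a user has one calibration set and applies it to many test objects.
And the theorem does not bound the width of the interval,
although it is informative only when the interval is short.
With a small $m$ and heavy-tailed labels,
a few extreme calibration labels widen the IVAR's intervals for all test objects.

We address both points with one algorithm, the \emph{padded IVAR}.
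It satisfies the conclusion of the theorem of Petej and Vovk exactly, with the same $Y'$.
With probability $1-\delta$ it also has a selector
that is perfectly calibrated given the calibration set,
a property that the IVAR lacks (Theorem~\ref{thm:validity}).
Under a $p$th moment condition, $1<p<\infty$,
its worst-case expected width has a better exponent than the IVAR's.
For labels of bounded variance, for example,
the rate is $k^{-1/3}$ up to logarithms, and the IVAR's is no better than $k^{-1/4}$.
No valid interval around the isotonic estimate has a better exponent
(Theorems~\ref{thm:width} and~\ref{thm:lower}).

These results concern worst-case rates.
Our constants are large, and we do not claim shorter intervals at practical sample sizes.

\section{Comparisons with Literature}

Venn--Abers predictors were introduced for binary labels by \citet{VP14}
and extended to bounded regression by \citet{LA24}.
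Our starting point is \citet{PV26}.
We use their regressor as a subroutine,
and their symmetric Winsorization of the augmented calibration set
in the proof of Theorem~\ref{thm:validity}(a).

The closest other work is that of \citet{GZ26}.
Their intervals contain, with a prescribed probability,
an estimate that is calibrated for $Y$ itself.
That probability can be made conditional,
but the calibration identity still averages over the calibration set.
They show that the width tends to zero under structural assumptions.
\citet{A25} bound the thickness of isotonic predictive bands,
and \citet{M26} proves an oracle inequality of order $k^{-1/2}$
for binary Venn--Abers predictors.
We know of no earlier rate for the width under a moment condition alone.

Validity conditional on the calibration set is a familiar goal in conformal prediction \citep{V12}.
For calibration, \citet{GPR20} obtain it for binary labels
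by giving a confidence interval for the mean of each bin of a partition;
the width then grows with the number of bins.
For isotonic calibration the known conditional guarantees are approximate.
\citet{LA25} bound the conditional calibration error
under assumptions of boundedness and bounded variation,
and \citet{R26} give a distribution-free bound of order $k^{-1/6}$,
up to a logarithm, for binary labels.

Our proof of conditional validity is indebted to \citet{B23}.
They measure the distance from a binary forecast to the nearest calibrated one
that may depend on the label,
and analyse this distance by linear programming duality.
We also use the observation of \citet{R25}
that the bias of isotonic regression is small on every interval of its values.
For binary labels these ideas give a calibrated variable
that is close to the isotonic estimate on average.
We need more: an interval, computed before the label is seen,
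that always contains the calibrated variable and stays short for unbounded labels.

\section{Padded Venn--Abers Regressors}
\label{sec:def}

We condition throughout on the proper training set,
so that the base algorithm is a fixed prediction rule.
The calibration set gives pairs $(r_1,y_1),\dots,(r_k,y_k)$ of base predictions and labels,
and the test example gives a pair $(R,Y)$.
These $k+1$ pairs are IID.
Assume $k>16$ and fix an integer $m$ with $1\le m<k/4$.

Let $y_{(1)}\le\dots\le y_{(k)}$ be the sorted calibration labels, and set
\[
  a:=y_{(m)},\qquad b:=y_{(k+1-m)}.
\]
To \emph{clip} a number to an interval is to replace it by the nearest point of the interval.
The \emph{Winsorized} labels $Y'$ and $\mathbf{y}'=(y'_1,\dots,y'_k)$
are obtained by clipping $Y$ and $y_1,\dots,y_k$ to $[a,b]$.
Let $f$ be the isotonic regression fitted to the pairs $(r_i,y'_i)$.
We always extend isotonic regressions to $\R$ as right-continuous step functions
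with the same set of values and with jumps only at the data points.
We call $T:=f(R)$ the \emph{isotonic estimate}.

\subsection{The IVAR}

For an integer $1\le n<k/2$, the IVAR with parameter $n$ outputs $[\hat y_*,\hat y^*]$,
defined as follows.
To find $\hat y^*$, clip the calibration labels to $[y_{(n+1)},y_{(k+1-n)}]$,
add the pair $(R,y_{(k+1-n)})$, fit isotonic regression, and evaluate it at $R$.
To find $\hat y_*$, do the same with the interval $[y_{(n)},y_{(k-n)}]$ and the pair $(R,y_{(n)})$.
The guarantee of \citet{PV26} for $Y'$ is for $n=m$.

\subsection{Padding}

For a list $\mathbf{x}$ of at least $2n$ numbers,
let $\Sigma_n(\mathbf{x})$ be the sum of its $n$ largest elements
minus the sum of its $n$ smallest elements.
The \emph{padded IVAR} with parameter $\gamma\ge6$ works as follows.
\begin{enumerate}
\item
  Compute $\sigma:=\Sigma_{\lfloor k/2\rfloor}(\mathbf{y}')/k$,
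  the mean absolute deviation of $\mathbf{y}'$ about its median.
  For each $n$ in $\mathcal{N}:=\{2m,4m,8m,\dots\}\cap[2,k/2)$ compute
  \[
    D_n:=\Sigma_n(\mathbf{y}')/k,
    \qquad
    \psi_n:=D_n+\sigma/n.
  \]
  Set $\psi:=\min_{n\in\mathcal{N}}\psi_n$, and call $n$ \emph{active} if $\psi_n\le2\psi$.
\item
  Find the \emph{core} $[C_*,C^*]$,
  the smallest interval containing $T$ and the outputs of the IVARs with active parameters.
\item
  Compute the two-sided rank of the test base prediction,
  \[
    u:=\frac{1+\min\bigl(\#\{i:r_i\le R\},\,\#\{i:r_i\ge R\}\bigr)}{k+1}.
  \]
\item
  Draw $\tau$ uniformly from $(0,1]$, independently of everything else, and output
  \begin{equation}\label{eq:I}
    I:=\left[C_*-\frac{\gamma\psi}{\tau u},\;C^*+\frac{\gamma\psi}{\tau u}\right]\cap[a,b].
  \end{equation}
\end{enumerate}
The computational cost is that of at most $\log_2k$ IVARs.

The idea is that an IVAR with a large parameter $n$ is insensitive to extreme labels,
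but its selector is biased for $Y'$.
The total bias is of order $D_n$.
It can be cancelled by assigning the biased values of the selector
to a small fraction of the test objects with very high or very low base predictions.
The padding in \eqref{eq:I} makes room for these assignments.
It is large only when $u$ or $\tau$ is small, so it costs little on average.

\section{Validity}

A \emph{selector} for the padded IVAR is a random variable that always belongs to $I$.
For $\delta\in(0,1)$ set
\[
  \Lambda:=\ln(128k^3/\delta).
\]

\begin{theorem}\label{thm:validity}
  For every distribution of the examples, the padded IVAR has the following properties.
  \begin{enumerate}
  \item[(a)]
    There is a selector $S$ such that $\E(Y'\mid S)=S$ a.s.
  \item[(b)]
    If $\gamma\ge180\Lambda^2$,
    there are a selector $S$ and an event $\mathcal{G}$,
    determined by the calibration set and of probability at least $1-\delta$, such that
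    \[
      \E\bigl(Y'\mid S,(r_1,y_1),\dots,(r_k,y_k)\bigr)=S
      \quad\text{a.s.\ on $\mathcal{G}$}.
    \]
  \end{enumerate}
\end{theorem}

Part (a) is the guarantee that \citet{PV26} prove for the IVAR.
Since $Y'$ is unchanged, we still have $\Prob(Y'\ne Y)\le2m/(k+1)$.
As in their paper, the identity is proved conditionally on the bag of all $k+1$ examples.
It therefore needs only exchangeability,
and its unconditional form holds whenever $Y'$ is integrable.

Part (b) says that, for all but a fraction $\delta$ of calibration sets,
the trained regressor is exactly valid on future test examples,
with $\tau$ drawn afresh for each of them.
The selectors in (a) and (b) are different.
All proofs are in Appendix~\ref{app:proofs}.

\begin{remark}
  The IVAR does not satisfy (b).
  Let the base prediction be constant and the labels be fair coin flips in $\{0,1\}$.
  If the number $j$ of ones among the calibration labels satisfies $m<j<k-m$,
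  then $Y'=Y$ and the IVAR outputs $[j/(k+1),(j+1)/(k+1)]$.
  A conditionally calibrated selector has conditional mean $1/2$,
  so it can exist only if this interval contains $1/2$.
  This has probability $O(k^{-1/2})$.
\end{remark}

\section{The Widths of Regression Intervals}

Write $|I|$ for the width of $I$.
For $p\in(1,\infty]$, let $\|Y\|_p$ be the $L_p$ norm of $Y$ and set
\[
  \kappa:=\frac{p-1}{2p-1}.
\]
Here and below, expressions in $p$ are understood as limits when $p=\infty$.

\begin{theorem}\label{thm:width}
  For each $p\in(1,\infty]$ there is a constant $C_p$ such that,
  for every distribution of the examples and all $m\le k^\kappa$,
  the padded IVAR satisfies
  \[
    \E|I|\le C_p\,\gamma\,\|Y\|_p\,k^{-\kappa}\ln^2k.
  \]
\end{theorem}

So the guarantee (a) is available at width $O(k^{-\kappa}\ln^2k)$,
and (a) and (b) together at width $O(k^{-\kappa}\ln^4(k/\delta))$.
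Nothing is assumed about the relation between the base predictions and the labels.

A lower bound must exclude regressors that obtain short intervals by ignoring the test object.
By a \emph{regressor} we mean any measurable rule that computes an interval $I$
from the calibration set, $R$, and independent random numbers.
We call it \emph{anchored} if $I$ always contains the isotonic estimate $T$.
The padded IVAR is anchored by definition,
and so is the IVAR with parameter $m$ (see Sect.~\ref{app:prelim}).

\begin{theorem}\label{thm:lower}
  Fix $m$ and $p\in(1,\infty]$.
  There is $c>0$ such that the following hold for all sufficiently large $k$.
  \begin{enumerate}
  \item[(a)]
    For some distribution of $(R,Y)$ with $\|Y\|_p\le4$,
    the IVAR with parameter $m$ has expected width at least $c\,k^{-(p-1)/(2p)}$.
  \item[(b)]
    For some distribution of $(R,Y)$ with $\|Y\|_p\le4$,
    every anchored regressor having a selector with $\E(Y'\mid S)=S$
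    has expected width at least $c\,k^{-\kappa}$.
  \end{enumerate}
\end{theorem}

By (a), padding improves the exponent for every finite $p$.
For bounded labels both exponents are $1/2$, and the gain is conditional validity.
By (b), the exponent $\kappa$ is optimal for anchored regressors
even if only marginal validity is required.
In the worst case, therefore, conditional validity costs at most a logarithmic factor in width.

\section{Conclusion}

The validity guarantee of the IVAR can be kept exactly,
supplemented by a conditional one,
and obtained with intervals whose worst-case width is optimal among anchored regressors
up to logarithmic factors.
Several questions remain open.
\begin{itemize}
\item
  Which of the logarithmic factors are necessary,
  and can the constants be made small enough for practical use?
\item
  Can a single selector satisfy both parts of Theorem~\ref{thm:validity}?
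\item
  What is the optimal width for heavy-tailed labels
  if anchoring is replaced by a bound on the excess mean squared error?
\end{itemize}

\appendix
\section{Proofs}
\label{app:proofs}

For a probability measure $Q$ we write $Q\xi$ for the expectation of $\xi$
and $Q[\xi;A]$ for that of $\xi\mathbf{1}_A$.
We set $x_+:=\max(x,0)$ and $x_-:=\max(-x,0)$;
an expression such as $Q(T-s)_+$ is the expectation of the positive part.

\subsection{Preliminaries}
\label{app:prelim}

We use the following properties of isotonic regression.
\begin{enumerate}
\item[(I1)]
  On each of its level sets, the fit equals the mean of the labels.
\item[(I2)]
  The fit at a data point $r$ is $\max_{r'\le r}\min_{r''\ge r}$
  of the mean label over $[r',r'']$.
  In particular, the fit is nondecreasing in each label.
\item[(I3)]
  Adding a pair that lies on the graph of the fit does not change the fit.
\item[(I4)]
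  The $\ell_1$ distance between the fits to two label vectors
  is at most the $\ell_1$ distance between those vectors.
\end{enumerate}
For (I1) and (I2) see \citet[Chap.~1]{B72}.
Property (I3) is immediate from the least squares definition.
For (I4), both fits lie between the fits to the coordinatewise minimum and maximum
of the two vectors, and by (I1) fitting preserves sums.

The IVAR with parameter $m$ is anchored because, by (I3),
$T$ is the fit at $R$ after adding $(R,T)$ to the pairs $(r_i,y'_i)$.
The labels defining $\hat y^*$ are at least as large as these,
and those defining $\hat y_*$ are at most as large.

Both parts of Theorem~\ref{thm:validity} rest on the next lemma,
which turns approximate calibration into perfect calibration.

\begin{lemma}\label{lem:repair}
  Under a probability measure $Q$,
  let $(R,V)$ take values in $\R\times[a,b]$
  and let $\tau$ be uniform on $(0,1]$ and independent of $(R,V)$.
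  Let $T\in[a,b]$ be a nondecreasing function of $R$,
  let $v:=v(R)$, where $v(r):=\min(Q(R\le r),Q(R\ge r))$, and let $\eta>0$.
  Suppose that
  \begin{enumerate}
  \item[(A)]
    $|Q[V-T;T\in J]|\le\eta$ for every interval $J$;
  \item[(B)]
    whenever $a\le s_*<s^*\le b$,
    there is a function $S_0$ of $(R,V,\tau)$, defined on $M:=\{s_*\le T\le s^*\}$
    and with values in a finite set $\{s_1<\dots<s_N\}\subseteq[s_*,s^*]$,
    such that $|S_0-T|\le3\eta/(\tau v)$ and
    \[
      \sum_j|\Delta_j|\le\eta,
      \qquad\text{where }\Delta_j:=Q[V-s_j;M\cap\{S_0=s_j\}].
    \]
  \end{enumerate}
  Then there is a function $S\in[a,b]$ of $(R,V,\tau)$
  that is perfectly calibrated for $V$ under $Q$ and satisfies $|S-T|\le3\eta/(\tau v)$.
  (The bounds are void where $v=0$.)
\end{lemma}

\begin{proof}
  Since $T$ is nondecreasing in $R$, for every $s$ we have
  \begin{equation}\label{eq:markov}
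    v\,(T-s)_+\le Q(T-s)_+,
    \qquad
    v\,(s-T)_+\le Q(s-T)_+.
  \end{equation}
  Notice that $Q(T-QT)_+=Q(QT-T)_+$.
  If this number is at most $2\eta$, take $S:=QV$.
  Then $|S-T|\le\eta+2\eta/v$ by (A) and \eqref{eq:markov}, as required.

  Otherwise, by continuity there are $s_*<QT<s^*$ in $[a,b]$ with
  \[
    Q(s_*-T)_+=Q(T-s^*)_+=2\eta.
  \]
  Take $S_0$ from (B) and set $S:=S_0$ on $M$.

  We use the event $A:=\{T>s^*\}$ to cancel the negative $\Delta_j$.
  Set
  \[
    G(s):=Q[V-s;A]=G(s^*)+(s^*-s)Q(A).
  \]
  By (A), $\eta\le G(s^*)\le3\eta$.
  Since $G$ is decreasing, the numbers $\pi_0:=0$ and
  \[
    \pi_j:=\sum_{i\le j}\frac{(\Delta_i)_-}{G(s_i)},\qquad j=1,\dots,N,
  \]
  satisfy $\pi_j\le\eta/G(s_j)\le1$ for $j\ge1$.
  On $A$, set $S:=s_j$ if $\pi_{j-1}<\tau\le\pi_j$,
  and $S:=Q[V;A]/Q(A)$ if $\tau>\pi_N$.
  By the independence of $\tau$,
  the integral of $V-S$ over $A\cap\{\pi_{j-1}<\tau\le\pi_j\}$ is $(\Delta_j)_-$,
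  and its integral over $A\cap\{\tau>\pi_N\}$ is $0$.

  On $A$ we have $v\le Q(A)$ and, by \eqref{eq:markov}, $0<T-s^*\le2\eta/v$.
  If $\pi_{j-1}<\tau\le\pi_j$, then $(s^*-s_j)Q(A)\le G(s_j)\le\eta/\tau$,
  and so $0\le T-S\le2\eta/v+\eta/(\tau v)$.
  If $\tau>\pi_N$, both $S$ and $T$ lie in $[s^*,s^*+3\eta/v]$.
  In either case $|S-T|\le3\eta/(\tau v)$.

  The mirror image of this construction on $\{T<s_*\}$
  contributes $-(\Delta_j)_+$ at each value $s_j$.
  The resulting $S$ takes finitely many values, all in $[a,b]$,
  and $V-S$ integrates to zero over each of its level sets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:validity}(a)}

Condition on the bag of the $k+1$ pairs.
Under the conditional measure $Q$ the test pair is uniform on the bag,
and the variable $v$ of Lemma~\ref{lem:repair} equals $u$.

Let $\tilde a$ and $\tilde b$ be the $(m+1)$th smallest and $(m+1)$th largest labels in the bag,
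and let $\mathbf{z}$ be the list of all $k+1$ labels clipped to $[\tilde a,\tilde b]$.
Whichever pair is the test pair,
\begin{equation}\label{eq:interlace}
  a\le\tilde a\le y_{(m+1)},
  \qquad
  y_{(k-m)}\le\tilde b\le b.
\end{equation}
Moreover, $\tilde a=a$ if $Y<a$ and $\tilde a\le Y$ otherwise, and similarly at the upper end.
So $Y'$ is the test pair's entry of $\mathbf{z}$.

\paragraph{A parameter that is always active.}
Let $\mathbf{z}^-$ be $\mathbf{z}$ without the test entry.
By \eqref{eq:interlace}, $\mathbf{y}'$ is obtained from $\mathbf{z}^-$
by changing the $m$ smallest entries from $\tilde a$ to $a$
and the $m$ largest from $\tilde b$ to $b$.
Hence, for $m\le n\le k/2$,
\[
  \Sigma_n(\mathbf{y}')=F+\Sigma_n(\mathbf{z}^-),
  \qquad\text{where }F:=m(\tilde a-a+b-\tilde b)\ge0.
\]
Since $\Sigma_1(\mathbf{z}^-)=\tilde b-\tilde a$, we also have (with $\Sigma_0:=0$)
\[
  \Sigma_n(\mathbf{z}^-)\le\Sigma_n(\mathbf{z})
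  \le\tilde b-\tilde a+\Sigma_{n-1}(\mathbf{z}^-)\le2\Sigma_n(\mathbf{z}^-).
\]
Set $\Psi_n:=\Sigma_n(\mathbf{z})+\Sigma_{\lfloor k/2\rfloor}(\mathbf{z})/n$,
which depends only on the bag.
The last two displays give
\[
  F+\Psi_n/2\le k\psi_n\le2F+\Psi_n
  \qquad(n\in\mathcal{N}).
\]
Let $\tilde n$ be the smallest minimizer of $\Psi_n$ over $\mathcal{N}$.
Then $k\psi\ge F+\Psi_{\tilde n}/2\ge k\psi_{\tilde n}/2$.
So, for every choice of the test pair, $\tilde n$ is active and
\begin{equation}\label{eq:eta-bag}
  \eta:=\Sigma_{\tilde n}(\mathbf{z})/k\le2\psi.
\end{equation}

\paragraph{The selector.}
Clip all $k+1$ labels to the interval between the $(\tilde n+1)$th smallest
and the $(\tilde n+1)$th largest of them.
Let $Y''$ be the clipped test label,
and let $\tilde T$ be the value at $R$ of the isotonic regression fitted to the $k+1$ clipped pairs.
This is the selector of \citet{PV26} for the IVAR with parameter $\tilde n$.
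It lies in that IVAR's interval by (I2):
by \eqref{eq:interlace} with $\tilde n$ in place of $m$,
the labels defining $\hat y^*$ are at least as large as those defining $\tilde T$,
and the labels defining $\hat y_*$ are at most as large.
Thus $\tilde T$ lies in the core.

By (I1), $Q[Y''-s;\tilde T=s]=0$ for every $s$. Therefore
\[
  \sum_s\bigl|Q[Y'-s;\tilde T=s]\bigr|
  \le Q|Y'-Y''|
  \le\frac{\Sigma_{\tilde n}(\mathbf{z})}{k+1}\le\eta.
\]
If $\eta=0$, take $S:=\tilde T$.
Otherwise, Lemma~\ref{lem:repair} applies on $[\tilde a,\tilde b]$
to $V:=Y'$ and $\tilde T$, with $S_0:=\tilde T$.
It gives $S\in[\tilde a,\tilde b]\subseteq[a,b]$ that is perfectly calibrated under $Q$.
By \eqref{eq:eta-bag}, $|S-\tilde T|\le6\psi/(\tau u)$, and so $S\in I$.
\qed

\subsection{Proof of Theorem~\ref{thm:validity}(b)}

Let $P$ be the distribution of $(R,Y,\tau)$ with the calibration set held fixed,
and let $P_k$ be the empirical distribution of the calibration pairs.
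Set $\beta:=\Lambda/k$ and $\lambda:=1+\ln k$.
We will repeatedly use
\[
  \Lambda\ge12,\qquad 3\lambda\le\Lambda,\qquad
  b-a\le k\psi,\qquad b-a\le k\sigma.
\]

\paragraph{The event $\mathcal{G}$.}
Call a subset of the $(r,y)$-plane a \emph{rectangle}
if it is the product of an interval and either a half-line or $\R$.
Rectangles cut out at most $4k^2\cdot4k=16k^3$ subsets of any $2k$ points.
We use the relative deviation inequalities of Vapnik and Chervonenkis
\citep[Theorem~5.1]{BBL05}.
For a class of sets that cuts out at most $L$ subsets of any $2k$ points,
and with $\rho:=\ln(4L/\delta')/k$, each of the inequalities
\[
  P(G)-P_k(G)\le2\sqrt{\rho P(G)},
  \qquad
  P_k(G)-P(G)\le2\sqrt{\rho P_k(G)}
\]
holds for all $G$ in the class with probability at least $1-\delta'$.
Take $\delta':=\delta/2$, so that $\rho=\beta$,
and let $\mathcal{G}$ be the event that both hold for all rectangles.
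Since $2\sqrt{\beta x}\le\theta x+\beta/\theta$,
on $\mathcal{G}$ we have, for all rectangles $G$ and all $\theta\in(0,1]$,
\begin{equation}\label{eq:VC}
  (1-\theta)P(G)\le P_k(G)+\beta/\theta,
  \qquad
  (1-\theta)P_k(G)\le P(G)+\beta/\theta.
\end{equation}
In particular,
\begin{equation}\label{eq:half}
  P(G)\le2P_k(G)+4\beta,
  \qquad
  P_k(G)\le2P(G)+4\beta.
\end{equation}
Suppose $g_1,g_2\in[a,b]$ are both nondecreasing functions of $R$, or both of $Y$.
Then $\{\min(g_1,g_2)\le c<\max(g_1,g_2)\}$ is a rectangle,
and integrating \eqref{eq:half} over $c\in[a,b)$ gives
\begin{equation}\label{eq:transfer}
  P|g_1-g_2|\le2P_k|g_1-g_2|+4\Lambda\psi.
\end{equation}

Outside $\mathcal{G}$, and when $a=b$, we set $S:=T$.
Now fix a calibration set in $\mathcal{G}$ with $a<b$.
Let $n\in\mathcal{N}$ satisfy $\psi=D_n+\sigma/n$,
let $\mu$ be a median of $\mathbf{y}'$, and set $e:=Y'-T$.
By (I1) and Jensen's inequality,
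\begin{equation}\label{eq:jensen}
  P_k\chi(T)\le P_k\chi(Y')\quad\text{for every convex $\chi$}.
\end{equation}
Together with \eqref{eq:transfer} this gives
\begin{equation}\label{eq:mad}
  P|T-\mu|\le2\sigma+4\Lambda\psi,
  \qquad
  P|Y'-\mu|\le2\sigma+4\Lambda\psi.
\end{equation}
We will check the conditions of Lemma~\ref{lem:repair}
for $Q:=P$, $V:=Y'$, and $\eta:=15\Lambda^2\psi$.

\begin{lemma}\label{lem:balance}
  Let $J_1,\dots,J_q$ be disjoint intervals,
  and let $\theta_1,\dots,\theta_q\in(0,1]$ satisfy $\sum_i1/\theta_i\le n\Lambda$. Then
  \[
    \sum_i\Bigl\{\bigl((1-\theta_i)^2+2/n\bigr)P[e_-;T\in J_i]-P[e_+;T\in J_i]\Bigr\}
    \le3\Lambda^2\psi,
  \]
  and the same is true with $e_+$ and $e_-$ interchanged.
\end{lemma}

\begin{proof}
  By \eqref{eq:mad} and $n\ge2$, the terms with $2/n$ contribute at most
  $(2/n)P|e|\le8\sigma/n+8\Lambda\psi$.

  For $c\in[a,b)$ consider the rectangles
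  \[
    G^+_{i,c}:=\{T\in J_i,\ T\le c<Y'\},
    \qquad
    G^-_{i,c}:=\{T\in J_i,\ Y'\le c<T\}.
  \]
  Their indicators integrate over $c$ to $e_+\mathbf{1}_{\{T\in J_i\}}$
  and $e_-\mathbf{1}_{\{T\in J_i\}}$.
  By (I1), $P_k[e_+;T\in J_i]=P_k[e_-;T\in J_i]$.
  So the remaining terms add up to $\int_a^b(\alpha^-(c)+\alpha^+(c))\,dc$, where
  \begin{align*}
    \alpha^-(c)&:=\sum_i(1-\theta_i)\bigl((1-\theta_i)P(G^-_{i,c})-P_k(G^-_{i,c})\bigr),\\
    \alpha^+(c)&:=\sum_i\bigl((1-\theta_i)P_k(G^+_{i,c})-P(G^+_{i,c})\bigr).
  \end{align*}
  Set $c_1:=y_{(n)}$, $c_2:=y_{(k+1-n)}$, and $H:=P_k(c_1-Y')_++P_k(Y'-c_2)_+$,
  so that $D_n=(n/k)(c_2-c_1)+H$.

  For $c\in[c_1,c_2)$ we use \eqref{eq:VC}, which gives $\alpha^\pm(c)\le n\Lambda^2/k$.
  For the other $c$ we use the disjointness of the $J_i$ and \eqref{eq:half}:
  \[
    \alpha^-(c)+\alpha^+(c)\le
    \begin{cases}
      2P_k(T>c)+4\beta+P_k(Y'>c) & \text{if $c\ge c_2$},\\
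      2P_k(Y'\le c)+4\beta+P_k(T\le c) & \text{if $c<c_1$}.
    \end{cases}
  \]
  By \eqref{eq:jensen}, the integral is therefore at most
  \[
    2\Lambda^2\frac nk(c_2-c_1)+3H+4\beta(b-a)\le2\Lambda^2D_n+4\Lambda\psi.
  \]
  The total is at most $(2\Lambda^2+12\Lambda)\psi\le3\Lambda^2\psi$.
  Interchanging $e_+$ and $e_-$ interchanges $G^+_{i,c}$ and $G^-_{i,c}$.
  This swaps $T$ and $Y'$ in the two tail bounds and leads to the same estimate.
\end{proof}

With $q=1$ and $\theta_1=1/n$, the lemma gives
\begin{equation}\label{eq:A}
  |P[e;T\in J]|\le3\Lambda^2\psi\quad\text{for every interval $J$}.
\end{equation}
This proves (A). For (B), fix $a\le s_*<s^*\le b$ and set $M:=\{s_*\le T\le s^*\}$.

\paragraph{A grid with random windows.}
Let $\phi(s):=n\arsinh((s-\mu)/\sigma)$.
Let $s_1<\dots<s_N$ consist of $s_*$ and the points of $(s_*,s^*]$ at which $\phi$ is an integer.
On $[a,b]$ we have $|\phi|\le n\arsinh k\le n\lambda$, so $N\le2n\lambda+2\le n\Lambda$.
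On $M$, let $j(T)$ be the largest $j$ with $s_j\le T$, and define
\[
  \nu:=\min(n,\lfloor2/\tau\rfloor),
  \qquad
  W:=\bigl\{j\in\{1,\dots,N\}:|j-j(T)|\le\nu\bigr\}.
\]
We will take $S_0=s_j$ for some $j$ in the \emph{window} $W$.

Any such choice satisfies $|\phi(S_0)-\phi(T)|\le\nu+1\le3\nu/2$.
We have $|\sinh(x+z)-\sinh x|\le(\exp|z|-1)\cosh x$,
and $\exp(3w/2)-1\le4w$ for $w\in[0,1]$. Hence
\[
  |S_0-T|\le4\nu\,\frac{\sigma+|T-\mu|}{n}.
\]
By \eqref{eq:mad}, the fraction has expectation at most $(3+2\Lambda)\psi\le\frac94\Lambda\psi$.
By \eqref{eq:markov}, it never exceeds its expectation divided by $v$.
Also $\nu\le2/\tau$, $P\nu\le2\lambda$, and $\nu$ is independent of $T$. Therefore
\begin{equation}\label{eq:move}
  |S_0-T|\le\frac{18\Lambda\psi}{\tau v}\le\frac{3\eta}{\tau v},
  \qquad
  P\bigl[|S_0-T|;M\bigr]\le6\Lambda^2\psi.
\end{equation}

\paragraph{Choosing within the windows.}
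A \emph{rule} assigns to each of the finitely many values of $(j(T),\operatorname{sign}e,\nu)$
a probability distribution on the corresponding window.
Each value of $\nu$ corresponds to an interval of values of $\tau$.
By subdividing these intervals, we realize any rule as a function $S_0$ of $(R,Y',\tau)$.

The rules form a polytope,
and the numbers $\Delta^0_j:=P[e;M\cap\{S_0=s_j\}]$ are linear in the rule.
By the minimax theorem,
\begin{equation}\label{eq:dual}
  \min_{\text{rules}}\sum_j|\Delta^0_j|=-\min_{h\in[-1,1]^N}\Phi(h),
\end{equation}
where
\[
  \Phi(h):=\max_{\text{rules}}\sum_jh_j\Delta^0_j
  =P\Bigl[e_+\max_{j\in W}h_j-e_-\min_{j\in W}h_j\,;M\Bigr].
\]

First let $h=\mathbf{1}_K$ for a set $K\subseteq\{1,\dots,N\}$.
Split $K$ into maximal runs $K_1,\dots,K_q$ of consecutive indices.
The events $M\cap\{j(T)\in K_i\}$ have the form $\{T\in J_i\}$ for disjoint intervals $J_i$.
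Outside these events the integrand of $\Phi$ is nonnegative.
On the $i$th event it equals $e_+-e_-\mathbf{1}_{\{W\subseteq K_i\}}$.
There are two cases.
\begin{itemize}
\item
  Suppose $K_i$ has $\ell\le n$ elements and is not all of $\{1,\dots,N\}$.
  Then $W\subseteq K_i$ implies $\nu<\ell$,
  which has probability $(1-2/\ell)_+\le(1-1/\ell)^2$.
  Set $\theta_i:=1/\ell$.
\item
  Otherwise set $\theta_i:=1/n$, so that $(1-\theta_i)^2+2/n\ge1$.
\end{itemize}
In both cases the probability of $W\subseteq K_i$ given $(R,Y)$
is at most $(1-\theta_i)^2+2/n$.
Also $\sum_i1/\theta_i\le\max(N,n)\le n\Lambda$.
So Lemma~\ref{lem:balance} gives $\Phi(\mathbf{1}_K)\ge-3\Lambda^2\psi$.

For a general $h$, write $h_j=-1+\int_{-1}^1\mathbf{1}_{\{h_j>z\}}\,dz$.
Maxima and minima commute with thresholding, so by \eqref{eq:A}
\[
  \Phi(h)=-P[e;M]+\int_{-1}^1\Phi\bigl(\mathbf{1}_{\{j:h_j>z\}}\bigr)\,dz\ge-9\Lambda^2\psi.
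\]
Take the optimal rule in \eqref{eq:dual} of least Euclidean norm,
which depends measurably on the calibration set.
For this rule, \eqref{eq:move} gives
\[
  \sum_j|\Delta_j|\le\sum_j|\Delta^0_j|+P\bigl[|S_0-T|;M\bigr]\le15\Lambda^2\psi=\eta.
\]
This proves (B).

\paragraph{The selector.}
Lemma~\ref{lem:repair} now gives $S\in[a,b]$
that is perfectly calibrated for $Y'$ under $P$
and satisfies $|S-T|\le45\Lambda^2\psi/(\tau v)$.
If $u\le4v$, this bound is at most $\gamma\psi/(\tau u)$, and so $S\in I$.
Suppose $u>4v$.
By \eqref{eq:half}, $u\le2v+4\beta+1/k\le2v+5\beta$, and so $u<10\beta$.
Then $\gamma\psi/(\tau u)\ge k\psi\ge b-a$, so $I=[a,b]$ and again $S\in I$.
\qed

\subsection{Proof of Theorem~\ref{thm:width}}

We keep the notation $P$, $P_k$, $\beta$, $\lambda$, and $\mathcal{G}$,
but $\delta$ is now a free parameter unrelated to $\gamma$.
We first show that
\begin{equation}\label{eq:width}
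  P|I|\le9\gamma\Lambda^2\psi\quad\text{on $\mathcal{G}$}.
\end{equation}
We may assume $a<b$.

\paragraph{The core.}
Fix an active $n$ and let $\hat y^*$ be the upper end of the corresponding IVAR interval.
Let $g$ be the isotonic regression fitted to the calibration labels
clipped to $[y_{(n+1)},y_{(k+1-n)}]$,
and let $t\le kD_n/n$ be the length of this clipping interval.
By (I4), $P_k|g-f|\le D_n$.

Adding the pair $(R,g(R))$ leaves $g$ unchanged.
Raising the label of this pair to $y_{(k+1-n)}$ lowers no fitted value
and raises the sum of the fitted values by at most $t$.
Afterwards the fitted values at all $r_i\ge R$ are at least $\hat y^*$.
Hence $\hat y^*\le U(R)$, where
\[
  U(r):=\max\Bigl\{s\le b:\sum_{i:r_i\ge r}(s-g(r_i))_+\le t\Bigr\}.
\]
The function $U$ is nondecreasing, and $g\le U\le b$.

Order the calibration pairs so that $r_1\le\dots\le r_k$.
Set $g_i:=g(r_i)$ and $j_i:=\lfloor\min(i,k-i)/n\rfloor$.
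Keeping only the terms $i,\dots,i+j_i$ in the definition of $U$ gives
\[
  U(r_i)\le g_{i+j_i}+\frac{t}{j_i+1}.
\]
We have $\sum_i1/(j_i+1)\le1+2n\lambda\le n\Lambda$.
If $i\le l<i+j_i$, then $d:=l-i+1$ satisfies $nd\le l$ and $(n-1)d\le k-l$.
So for each $l$ there are at most $2\min(l,k-l)/n$ such $i$, and
\[
  \sum_i(g_{i+j_i}-g_i)
  \le\frac2n\sum_{l=1}^{k-1}\min(l,k-l)(g_{l+1}-g_l)
  =\frac2n\min_c\sum_i|g_i-c|
  \le\frac{2k\sigma}{n}.
\]
The last step holds because neither clipping nor averaging over level sets
increases the mean absolute deviation about the median.
Therefore
\[
  P_k|U-f|\le2\sigma/n+\Lambda D_n+D_n\le(\Lambda+1)\psi_n\le3\Lambda\psi,
\]
and \eqref{eq:transfer} gives $P(\hat y^*-T)_+\le10\Lambda\psi$.
By symmetry, $P(T-\hat y_*)_+\le10\Lambda\psi$.
There are at most $\log_2k\le\Lambda/2$ active parameters, so
$P(C^*-C_*)\le10\Lambda^2\psi$.

\paragraph{The padding.}
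For $x\ge1$, the event $\{u<1/x\}$ is a union of two half-lines in $R$,
each of empirical probability at most $1/x$.
By \eqref{eq:half},
\[
  P(1/u)\le1+\int_1^{k+1}(4/x+8\beta)\,dx\le10\Lambda.
\]
Each side of the padding adds at most $\min(b-a,\gamma\psi/(\tau u))$ to the width.
Since $\gamma\psi/u\ge(b-a)/k$, the mean of this over $\tau$ is at most $\lambda\gamma\psi/u$.
So the padding adds at most $20\lambda\Lambda\gamma\psi\le7\gamma\Lambda^2\psi$ to $P|I|$.
As $\gamma\ge6$, this proves \eqref{eq:width}.

\paragraph{Taking expectations.}
Since $m\le k^\kappa\le\sqrt k<k/4$, the set $\mathcal{N}$ contains some $n\in[k^\kappa,2k^\kappa]$.
Let $M_p:=(P_k|Y|^p)^{1/p}$, so that $\E M_p\le\|Y\|_p$.
Clipping does not increase $\Sigma_n$, so H\"older's inequality gives
$D_n\le(2n/k)^{1-1/p}M_p$ and $\sigma\le M_p$.
Because $(1-\kappa)(1-1/p)=\kappa$, we obtain $\psi\le5M_pk^{-\kappa}$.

Choose $\delta$ so that $\delta^{1-1/p}=k^{-2}$.
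Then $\Lambda/\ln k$ is bounded by a constant depending only on $p$.
By H\"older's inequality, the complement of $\mathcal{G}$ contributes at most
$\|b-a\|_p\,k^{-2}\le2\|Y\|_p/k$ to $\E|I|$.
Together with \eqref{eq:width}, this proves the theorem.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In both constructions an example is an \emph{outlier} with probability $q$, independently of $R$.
Outliers have $Y=t$, and all other examples have $Y=R\in[0,1]$.
Thus $\|Y\|_p\le1+q^{1/p}t$.

\paragraph{Part (a).}
Let $R$ be uniform on $[0,1]$, $q:=1/k$, $t:=2k^{1/p}$, and $d:=\sqrt{t/k}$.
Consider the following event:
\begin{itemize}
\item
  there are exactly $m$ calibration outliers, all with $r_i>1/2$;
\item
  $y_{(m)}\le1/4$, and every interval of length $d$ contains at most $3kd$ of the $r_i$.
\end{itemize}
The probability of the first condition tends to $\exp(-1)2^{-m}/m!$.
That of the second tends to $1$,
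by Chernoff bounds applied to the cells of a grid of mesh $d$.

Suppose that this event occurs and $R\in[1/4,1/2]$.
In the computation of $\hat y_*$, all labels at or to the left of $R$ are at most $R$.
So $\hat y_*\le R$ by (I2).
In the computation of $\hat y^*$, the test label is $t\ge R+t/2$,
and each calibration label is at least its base prediction.
So (I2) gives
\[
  \hat y^*-R\ge\min_{j\ge0}\frac{t/2+d\,(j-3kd)_+}{j+1}\ge\frac d{14},
\]
where we use $t=kd^2$ and treat $j\le6kd$ and $j>6kd$ separately.
Since $d=\sqrt2\,k^{-(p-1)/(2p)}$, part (a) follows.

\paragraph{Part (b).}
Set
\[
  K:=\lfloor k^\kappa/4\rfloor,\qquad
  \alpha:=10^{-3},\qquad
  q:=\alpha K/k,\qquad
  t:=k/(8K^2)\ge2,
\]
and let $R$ be uniform on the \emph{atoms} $1/K,2/K,\dots,1$.
Then $qt=\alpha/(8K)$, and $q^{1/p}t\le\frac18(k^\kappa/K)^{2-1/p}\le3$ for large $k$.

Let $k_r$ be the number of calibration examples at the atom $r$.
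Let $\mathcal{A}$ be the event that $k/(2K)\le k_r\le2k/K$ for all $r$
and that the number of calibration outliers is between $m$ and $K/2$.
By Chernoff bounds, $\Prob(\mathcal{A}^c)$ decays faster than any power of $k$.
On $\mathcal{A}$ we have $[a,b]=[1/K,t]$ for large $k$, so Winsorization changes no label.

We work on $\mathcal{A}$ and compare $T$ with a simpler estimate.
Let $O$ be the number of calibration outliers that share their atom with another one,
so that $\E O\le(kq)^2/K=\alpha^2K$.
Reset the labels of these outliers to their base predictions,
and let $\tilde T$ be the resulting mean label at the atom $R$.
At an atom with exactly one outlier,
\[
  \tilde T-R=\frac{t-R}{k_R}\in\Bigl[\frac1{32K},\frac1{4K}\Bigr],
\]
and at all other atoms $\tilde T=R$.
These means increase with $R$, so they form the isotonic regression for the reset labels.
By (I2) and (I1),
\[
  T\ge\tilde T,
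  \qquad
  P(T-\tilde T)\le2P_k(T-\tilde T)\le2tO/k,
\]
and the last expression has expectation at most $\alpha^2/(4K)$.

Consider the test function
\[
  h(s):=\bigl(1-32K\operatorname{dist}(s,K^{-1}\mathbb{Z})\bigr)_+,
\]
which does not depend on the data.
We have $h(\tilde T)=0$ at the atoms with exactly one outlier.
At the other atoms, of which there are at least $K/2$, we have $h(\tilde T)=1$. Hence
\[
  P\bigl(h(\tilde T)(Y-\tilde T)\bigr)\ge\frac{q(t-1)}2\ge\frac{\alpha}{32K}.
\]
Let $S$ be a perfectly calibrated selector of an anchored regressor.
Both $S$ and $T$ lie in $I$, and $h$ is $32K$-Lipschitz with values in $[0,1]$, so
\[
  \bigl|h(S)(Y-S)-h(\tilde T)(Y-\tilde T)\bigr|
  \le\bigl(|I|+T-\tilde T\bigr)\bigl(1+32K|Y-\tilde T|\bigr).
\]
Given the calibration set, $R$, and the regressor's random numbers,
the first factor on the right is fixed,
and the second has expectation at most $1+32K(qt+1/(4K))\le17$.
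Calibration implies $S\in[0,t]$ a.s., so $|h(S)(Y'-S)|\le t$ outside $\mathcal{A}$.
Altogether,
\[
  0=\E\bigl(h(S)(Y'-S)\bigr)
  \ge\Prob(\mathcal{A})\frac{\alpha}{32K}
  -17\Bigl(\E|I|+\frac{\alpha^2}{4K}\Bigr)-t\Prob(\mathcal{A}^c).
\]
Since $17\alpha/4<1/32$, this gives $\E|I|\ge c/K\ge c\,k^{-\kappa}$ for large $k$.
\qed

\end{document}
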